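# The Exact Worst-Case Residual Error of an Event-Triggered UAV Time-Coordination Law over Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, the best worst-case accuracy of the event-triggered time-coordination law of Kang, Kaminer, Cichella and Hovakimyan is determined. The $n$ UAVs use a trigger threshold $h$, and their initial estimation errors lie within it. The network may switch arbitrarily fast, provided that its integral over every window of length $T$ contains a $\delta$-spanning tree. It is shown that the infimum, over the control gains, of the worst-case residual coordination error is exactly $Gh$. The constant $G$ is given by an explicit recursion and lies between $(n-2)!\,(T/\delta)^{n-2}$ and $4(n-1)!\,(T/\delta)^{n-2}$. The lower bound comes from disturbance-free solutions along which no event ever occurs. Also, for overdamped gains, an arbitrarily small disturbance that acts on one UAV for a finite time can take a perfectly synchronized fleet to a permanent error of at least $\frac27(G-1)h$. Finally, numerical values show that the effect is large already for five UAVs.

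## I. INTRODUCTION

Multi-UAV missions such as simultaneous arrival and sequential landing require the vehicles to keep a common schedule. In coordinated path following, each UAV carries a virtual time that selects its desired position on a planned trajectory. A decentralized law keeps these virtual times together [2].

Kang, Kaminer, Cichella and Hovakimyan [1] proposed such a law with event-triggered communication, in the spirit of [3], [4]. A UAV takes a new sample only when the prediction of its virtual time is wrong by a threshold $h$. For digraphs connected in an integral sense and suitable gains, they proved exponential convergence to a neighborhood of synchronization. Its radius contains a term proportional to $h$, and the coefficient of that term determines how small a threshold the designer must use.

Related estimates are known for first-order agents. Moreau [5] proved exponential consensus under integral connectivity. Shi and Johansson [6] gave explicit input-to-state bounds that allow the root to change, and applied them to event-triggered coordination. Han, Lu and Chen [7] supplied the contraction estimate used in [1]. Angeli and Bliman [8] obtained tight discrete-time contraction rates when a fixed root and hierarchy persist. None of these results determines the best coefficient of $h$, or says whether better gains or a better proof could make it moderate.

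This paper answers that question for the law of [1]. The contributions are as follows.

1. For every choice of gains, there are admissible networks and initial states for which no event ever occurs and the error stays above any prescribed value below $Gh$. The constant $G$ grows factorially with $n$.
2. For small $a/b$ and large $b$, where $a$ and $b$ are the gains, the residual error on every admissible network is at most $(1+o(1))Gh$. Thus $G$ is the exact constant for all $n$, $T$ and $\delta$.
3. If $b^2\ge4a(n-1)$, a permanent error of $\frac27(G-1)h$ can be produced from perfect synchronization by an arbitrarily small temporary disturbance. One UAV with threshold $h$ suffices, however often the others transmit.

The extremal network is a directed path with all backward edges among the non-root nodes. Slow behavior on such digraphs is known. Aksoy, Chung and Peng [9] showed that their strongly connected versions maximize the ratio of stationary probabilities of a random walk, and Frasca [10] used a related digraph to slow down quantized consensus. Sums of sorted states have also served as Lyapunov functions before [11]. The main new step is an invariant polytope, which shows that neither switching nor changes of the root let the estimation errors do more harm than they do on this one network.

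Section II collects preliminaries and Section III states the problem. Section IV proves the results, Section V evaluates the constant, and Section VI concludes.

## II. PRELIMINARIES

### A. Graph Theory

A digraph on $\{1,\dots,n\}$, $n\ge2$, is described by a $0$–$1$ adjacency matrix $\mathcal A$ with zero diagonal. The entry $\mathcal A_{ij}$ equals $1$ when node $i$ hears node $j$, and then $(i,j)$ is an edge. Put $d_i=\sum_j\mathcal A_{ij}$ and $L=\operatorname{diag}(d_i)-\mathcal A$. A set of edges contains a spanning tree if some node, the root, is reached from every node by following these edges from listener to sender.

For $x\in\mathbb R^n$, write $\operatorname{diam}(x)=\max_ix_i-\min_ix_i$. The mean of $x$ over a nonempty set $P$ is denoted by $\bar x_P$.

### B. Comparison and Majorization

Two standard facts are used.

**(F1)** Let $M(t)$ be piecewise constant with nonnegative off-diagonal entries. The transition matrix of $\dot z=M(t)z$ is nonnegative and entrywise nondecreasing in $M$. Hence solutions of $\dot z=M(t)z+w(t)$ are nondecreasing in $z(0)$ and $w$.

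**(F2)** (Rado's theorem [12].) Let $v_1\ge\dots\ge v_p$, and let $\xi\in\mathbb R^p$ have the same sum as $v$. Suppose that, for each $l<p$, any $l$ entries of $\xi$ sum to at most $v_1+\dots+v_l$. Then $\xi$ is a convex combination of permutations of $v$.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

UAV $i$ tracks the point of its planned trajectory selected by its virtual time $\gamma_i(t)$. In [1], the path-following error enters the coordination law through a scalar $\alpha_i(t)$ whose magnitude is at most the norm of that error. Here $\alpha_i$ is treated as a piecewise continuous input with $|\alpha_i(t)|\le\rho$. Perfect path following gives $\alpha_i=0$. As in the stability analysis of [1], virtual times evolve for all $t\ge0$ without saturation.

### B. Time Coordination of Multiple UAVs

The fleet should keep $\operatorname{diam}(\gamma(t))$ small while advancing at a common desired pace $\dot\gamma_d(t)$. The network satisfies the following conditions.

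**Assumption 1.** The matrix $\mathcal A(t)$ is piecewise constant. While $\mathcal A_{ij}(t)=1$, UAV $i$ has the latest sample of UAV $j$ without delay.

**Assumption 2.** There are constants $0<\delta\le T$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}\mathcal A_{ij}\ge\delta$ contain a spanning tree.

*Remark 1.* The tree and its root may depend on $t$, and no dwell time is imposed. Throughout, $\mu=\delta/T$.

*Problem (Residual Error Problem):* For the law of [1], find the smallest bound on $\limsup_{t\to\infty}\operatorname{diam}(\gamma(t))$ that tuning the gains can guarantee on all networks satisfying Assumptions 1 and 2.

## IV. MAIN RESULT

The law of [1], with gains $a,b>0$, is

$$\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_j\mathcal A_{ij}(t)(\gamma_i-\hat\gamma_j)+\alpha_i,\qquad \ddot{\hat\gamma}_j=-b(\dot{\hat\gamma}_j-\dot\gamma_d).\tag{1}$$

Let $e_j=\hat\gamma_j-\gamma_j$. When $|e_j|$ is about to exceed $h>0$, an event occurs and $(\hat\gamma_j,\dot{\hat\gamma}_j)$ is reset to $(\gamma_j,\dot\gamma_j)$. Any initial state with $|e_j(0)|\le h$ for all $j$ is allowed, so $|e_j|\le h$ at all times. Events do not accumulate, because $\ddot e_j+b\dot e_j$ is bounded on bounded intervals and each event sets $e_j=\dot e_j=0$.

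The worst-case residual error is

$$R(a,b)=\sup\ \limsup_{t\to\infty}\operatorname{diam}(\gamma(t)),$$

where the supremum is over all admissible networks, inputs and initial states.

Let $\gamma_r$ solve $\ddot\gamma_r=-b(\dot\gamma_r-\dot\gamma_d)$ with $\gamma_r(0)=0$ and $\dot\gamma_r(0)=\dot\gamma_d(0)$. In the variables $x_i=\gamma_i-\gamma_r$ and $\hat x_i=\hat\gamma_i-\gamma_r$, the law becomes

$$\ddot x_i=-b\dot x_i+a\sum_j\mathcal A_{ij}(t)(\hat x_j-x_i)+\alpha_i,\qquad \ddot{\hat x}_j=-b\dot{\hat x}_j,\tag{2}$$

and $\operatorname{diam}(x)=\operatorname{diam}(\gamma)$.

The constant that solves the problem is defined by

$$g_1=1,\qquad g_{k+1}=\Big(1+\frac k\mu\Big)g_k+\frac1\mu,\qquad G=G_n(\mu)=\sum_{k=1}^{n-1}g_k.\tag{3}$$

For $1\le k\le n$, put $u_k=\sum_{l=k}^{n-1}g_l$ and $f_k=(u_1+\dots+u_k)/k$. Thus $u_1=f_1=G$ and $u_n=0$. For $k<n$, put $\Delta_k=f_k-f_{k+1}$.

**Lemma 1.** *For $1\le k\le n-1$,*

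$$\mu(g_k-1)=\sum_{j<k}(u_j-u_k+1).\tag{4}$$

*Moreover,*

$$\tfrac12=\Delta_1\le\dots\le\Delta_{n-1},\qquad f_k\ge(k+1)\Delta_k,\qquad \tfrac12G\le f_k\le G.\tag{5}$$

*Finally, $G_n(\mu/r)\le r^{n-2}G_n(\mu)$ for $r\ge1$, and*

$$(n-2)!\,\mu^{2-n}\le G_n(\mu)\le4(n-1)!\,\mu^{2-n}.$$

*Proof.* Both sides of (4) vanish at $k=1$, and both increase by $kg_k+1$ when $k$ increases by one.

Next, $(k+1)\Delta_k=f_k-u_{k+1}=\frac1k\sum_{l\le k}lg_l$. This gives the second claim in (5). It also shows that $2\Delta_k$ is the mean of the increasing sequence $g_1,\dots,g_k$ with weights $1,\dots,k$, which gives the first claim. This weighted mean is at least the plain mean, so $f_{n-1}=n\Delta_{n-1}\ge G/2$. The third claim follows because $f_k$ decreases.

The number $g_k$ is a polynomial of degree $k-1$ in $1/\mu$ with nonnegative coefficients, which gives the scaling inequality. For $\mu=1$ one has $g_k=k!\sum_{j=1}^k1/j!$, so $G_n(1)\le2(e-1)(n-1)!$. Scaling gives the upper bound on $G_n(\mu)$. The lower bound follows from $g_{k+1}\ge kg_k/\mu$. ∎

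The Lyapunov function is the seminorm

$$V(x)=\max_{P,Q}\frac{\bar x_P-\bar x_Q}{f_{|P|+|Q|-1}},$$

where $P$ and $Q$ range over disjoint nonempty sets of nodes. By (5),

$$\operatorname{diam}(x)\le G\,V(x)\le2\operatorname{diam}(x).\tag{6}$$

The next lemma is the main step of the upper bound.

**Lemma 2.** *Let $0<\theta\le1/(4n^2)$. Let $w_{ij}\in[0,1]$ with $w_{ii}=0$, and suppose that the edges with $w_{ij}\ge\mu$ contain a spanning tree. Let $\eta\ge0$, and let $x,x^+\in\mathbb R^n$ satisfy*

$$\Big|x_i^+-x_i-\theta\sum_jw_{ij}(x_j-x_i)\Big|\le\theta\eta\sum_jw_{ij}\quad\text{for all }i.$$

*If $c\ge\max\{V(x),\eta\}$, then $V(x^+)\le c-\theta\mu(c-\eta)/G$.*

*Proof.* The case $c=0$ is trivial, so by scaling we may take $c=1$. Fix disjoint nonempty sets $P,Q$ of sizes $p,q$, and put

$$s=p+q-1,\qquad \sigma=f_s-(\bar x_P-\bar x_Q)\ge0.$$

Replacing $(x,x^+,P,Q)$ by $(-x,-x^+,Q,P)$ if necessary, we may assume that the root is not in $P$. We have

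$$\bar x_P^+-\bar x_Q^+\le f_s-\sigma+\theta(J_P+J_Q),\tag{7}$$

where

$$J_P=\frac1p\sum_{i\in P}\sum_jw_{ij}(x_j-x_i+\eta),\qquad J_Q=\frac1q\sum_{i\in Q}\sum_jw_{ij}(x_i-x_j+\eta).$$

*Step 1: Reduction to an extreme configuration.* Define $v_1,\dots,v_{p+1}$ by

$$v_1+\dots+v_l=l\,(f_{l+q-1}-f_s),\qquad 1\le l\le p+1.$$

Then $v_1+\dots+v_p=0$ and $v_{p+1}=-(p+1)\Delta_s$. By (5),

$$v_l-v_{l+1}=(l+1)\Delta_{l+q-1}-(l-1)\Delta_{l+q-2}\ge1\ge\eta,\qquad1\le l\le p,\tag{8}$$

where the second term is absent for $l=1$.

Put $\xi_i=x_i-\bar x_P$. If $P'\subset P$ has size $1\le l<p$, the constraint $V(x)\le1$ for the pair $(P',Q)$ gives

$$\sum_{i\in P'}\xi_i\le v_1+\dots+v_l+l\sigma.$$

By (F2), the restriction of $\xi$ to $P$ is a convex combination of permutations of

$$\big(v_1+\sigma,\ \dots,\ v_{p-1}+\sigma,\ v_p-(p-1)\sigma\big).\tag{9}$$

We also claim that

$$\xi_j\le v_{p+1}+n\sigma\quad\text{for all }j\notin P.\tag{10}$$

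If $j\notin P\cup Q$, the pair $(P\cup\{j\},Q)$ gives $\xi_j\le(p+1)(\sigma-\Delta_s)$, which implies (10). If $j\in Q$ and $q\ge2$, the pair $(P,Q\setminus\{j\})$ gives

$$x_j-\bar x_Q\le(q-1)(\Delta_{s-1}+\sigma)\le(q-1)(\Delta_s+\sigma).$$

The outer inequality also holds for $q=1$. Since $f_s\ge(s+1)\Delta_s$, we obtain

$$\xi_j\le-f_s+\sigma+(q-1)(\Delta_s+\sigma)\le-(p+1)\Delta_s+q\sigma,$$

and (10) follows.

The quantity $J_P$ is affine in $\xi$ and nondecreasing in $\xi_j$ for $j\notin P$. It is therefore at most its value at a configuration in which $P$ carries some permutation of (9) and equality holds in (10). Deleting the $\sigma$ terms from that configuration changes each difference by at most $2n\sigma$. Hence

$$J_P\le J_P^0+2n^2\sigma,$$

where $J_P^0$ is evaluated with $v_1,\dots,v_p$ placed on $P$ in some order and $v_{p+1}$ placed on every other node.

*Step 2: Use of the spanning tree.* Consider the terms of $pJ_P^0$. An edge along which the node at $v_l$ hears a higher node at $v_k$ contributes at most $v_k-v_l+\eta$. By (8), an edge to a lower node contributes at most zero.

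Start at the node carrying $v_1$ and follow tree edges until $P$ is left. This happens because the root is outside $P$. Each of the $p$ gaps $[v_{l+1},v_l]$ is spanned by a descending edge of this path. Such an edge has weight at least $\mu$, so it contributes at most $-\mu\sum(v_l-v_{l+1}-\eta)$, summed over the gaps that it spans. The summands are nonnegative by (8). The descending path edges therefore contribute at most $-\mu(v_1-v_{p+1}-p\eta)$ in total. Thus

$$J_P\le E(p)+\tfrac{p-1}2\eta-\mu\big(F(p)-\eta\big)+2n^2\sigma,\tag{11}$$

where, with $s$ fixed,

$$E(p)=\frac1p\sum_{k<l\le p}(v_k-v_l)=\frac2p\sum_{l<p}(v_1+\dots+v_l)=\sum_{r=1}^{p-1}(p-r)\Big(1-\frac{r-1}p\Big)\Delta_{s-r},$$

$$F(p)=\frac{v_1-v_{p+1}}p=\frac1p\sum_{r=0}^{p-1}(\Delta_s+\Delta_{s-r}).$$

Step 1 did not use the root, so it also applies to $(-x,Q,P)$. Discarding all descending edges there gives

$$J_Q\le E(q)+\tfrac{q-1}2\eta+2n^2\sigma.\tag{12}$$

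*Step 3: The split $(p,q)=(s,1)$ is the worst.* By (5), $F(p)$ is the mean of the first $p$ terms of a nonincreasing sequence. Hence $F(p)\ge F(s)$.

For $1\le r<s$, the coefficient of $\Delta_{s-r}$ in $E(p)+E(q)$ is at most

$$\big((p-r)_++(q-r)_+\big)\Big(1-\frac{r-1}s\Big)\le(s-r)\Big(1-\frac{r-1}s\Big).$$

Hence $E(p)+E(q)\le E(s)$.

For the split $(s,1)$ one has $v_l=u_l-f_s$. Summing (4) over $k\le s$ and dividing by $s$ therefore gives

$$\mu\big(F(s)-1\big)=E(s)+\tfrac{s-1}2.$$

Adding (11) and (12) now yields

$$J_P+J_Q\le-(1-\eta)\Big(\frac{s-1}2+\mu\Big)+4n^2\sigma.$$

Since $4n^2\theta\le1$, (7) gives $\bar x_P^+-\bar x_Q^+\le f_s-\theta\mu(1-\eta)$. Dividing by $f_s\le G$ finishes the proof. ∎

To pass to continuous time, define

$$\kappa=\frac ab,\qquad \bar G=e^{2(n-1)^2\kappa T}G,\qquad \Gamma=\frac{\bar G}\mu,\qquad \lambda=\frac\kappa{2\Gamma}.$$

Let $\Phi(t,s)$ be the transition matrix of $\dot y=-\kappa L(t)y$. It is row-stochastic.

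**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\kappa T\le1/(5n^2)$. Then, for $t\ge s\ge0$ and $z\in\mathbb R^n$,*

$$\operatorname{diam}(\Phi(t,s)z)\le3e^{-2\lambda(t-s)}\operatorname{diam}(z).\tag{13}$$

*Moreover, if $\dot y=-\kappa Ly+\kappa\mathcal Ae$ with $y(0)=0$ and $\|e(t)\|_\infty\le h$, then $\operatorname{diam}(y(t))\le\bar Gh$ for all $t\ge0$.*

*Proof.* Put $\tau=(n-1)\kappa T\le1/20$. Fix a window $[t_0,t_1]$ of length $T$ and write $\Phi=\Phi(t_1,t_0)$. All integrals below are over this window. For $i\ne j$,

$$e^{-\tau}\kappa\int\mathcal A_{ij}\ \le\ \Phi_{ij}\ \le\ \kappa Te^\tau.\tag{14}$$

For the lower bound, note that $e^\tau\Phi$ is the transition matrix of the nonnegative matrix $\kappa((n-1)I-L)$, and keep the first-order term of its Peano–Baker series. For the upper bound, (F1) bounds $\Phi$ by the transition matrix of $\kappa\mathcal A$. A product of $m$ adjacency matrices has entries at most $(n-1)^{m-1}$, so $\Phi_{ij}\le\kappa T\sum_{m\ge1}\tau^{m-1}/m!$.

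Let $I_i=\kappa\int d_i$. For $s$ in the window, $\Phi_{ii}(t_1,s)\ge e^{-I_i}$, and so $\sum_{j\ne i}\Phi_{ij}(t_1,s)\le I_i$. The contribution of $e$ to $y_i(t_1)$ during the window therefore has magnitude at most

$$h\kappa\int\sum_j\Phi_{ij}(t_1,s)\,d_j(s)\,ds\le h(1+\tau)I_i\le he^{2\tau}\sum_{j\ne i}\Phi_{ij},$$

where the last step uses (14). Thus Lemma 2 applies to every window, with $\mu'=\mu e^{-2\tau}$ in place of $\mu$ and with

$$\theta=\kappa Te^\tau\le\frac1{4n^2},\qquad w_{ij}=\frac{\Phi_{ij}}\theta\ \ (i\neq j),\qquad \eta=he^{2\tau}.$$

Let $V'$ and $G'$ correspond to $\mu'$. Lemma 1 gives $e^{2\tau}G'\le\bar G$.

For $t\le T$ we have $\|y(t)\|_\infty\le\tau h$, so $V'(y(t))\le4\tau h\le\eta$ by (6). Lemma 2 with $c=\eta$ extends the bound $V'(y(t))\le\eta$ to all $t$. Hence $\operatorname{diam}(y(t))\le G'\eta\le\bar Gh$.

For the unforced system, Lemma 2 with $\eta=0$ shows that each window multiplies $V'$ by at most $1-\theta\mu'/G'\le e^{-2\lambda T}$. The diameter never increases, and $2e^{2\lambda T}\le3$. Together with (6), this gives (13). ∎

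The lower bounds use the following network $\mathcal C_N$. Let $\chi_N$ have period $T/N$, with value $1$ on $[0,\delta/N)$ and value $0$ on the rest of the period.

- UAV $n$ hears nobody.
- UAV $k<n$ always hears every UAV $j<k$.
- UAV $k<n$ hears UAV $k+1$ exactly when $\chi_N(t)=1$.

The integral of $\chi_N$ over any window of length $T$ is $\delta$, so Assumption 2 holds with root $n$.

**Lemma 4.** *Fix $a,b>0$, an index $k<n$, and numbers $m_1,\dots,m_n$. Let $x_k$ solve (2) on $\mathcal C_N$ with $\alpha_k=0$, with frozen estimates $\hat x_j\equiv m_j$, and with initial data independent of $N$. Put*

$$x_k^*=\frac{\mu m_{k+1}+\sum_{j<k}m_j}{\mu+k-1},\qquad \zeta=x_k-x_k^*.\tag{15}$$

*Let $\bar\zeta$ solve $\ddot{\bar\zeta}+b\dot{\bar\zeta}+a(\mu+k-1)\bar\zeta=0$ with the same initial data as $\zeta$. Then $\zeta-\bar\zeta$ and its derivative are $O(1/N)$ as $N\to\infty$, uniformly on $[0,\infty)$.*

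*Proof.* This is a standard averaging argument. With $c=m_{k+1}-x_k^*$,

$$\ddot\zeta+b\dot\zeta+a(\mu+k-1)\zeta=a(\chi_N-\mu)(c-\zeta).$$

The function $\psi(t)=\int_0^t(\chi_N-\mu)$ satisfies $|\psi|\le T/N$. Put $\omega=\dot\zeta-a\psi(c-\zeta)$. Then

$$\dot\omega=-b\dot\zeta-a(\mu+k-1)\zeta+a\psi\dot\zeta.$$

So $Z=(\zeta,\omega)$ obeys the same Hurwitz linear system as $\bar Z=(\bar\zeta,\dot{\bar\zeta})$, up to a term of norm at most $C(1+\|Z\|)/N$. Also $Z(0)=\bar Z(0)$. Variation of constants gives

$$\sup_{[0,t]}\|Z-\bar Z\|\le\frac{C'}N\Big(1+\sup_{[0,t]}\|Z\|\Big),$$

with $C'$ independent of $t$ and $N$. Since $\bar Z$ is bounded, the claim follows. ∎

The Residual Error Problem is solved by the following theorem.

**Theorem 1.** *Let $n\ge2$, $0<\delta\le T$, $h>0$ and $\rho\ge0$. For the law (1) under Assumptions 1 and 2,*

$$\inf_{a,b>0}R(a,b)=G_n(\delta/T)\,h.\tag{16}$$

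*More precisely, the following statements hold.*

*(a) For all $a,b>0$ and every $r<Gh$, there are an integer $N$ and an initial state with $|e_j(0)|<h$ such that, on $\mathcal C_N$ with $\alpha=0$, no event ever occurs and $\operatorname{diam}(\gamma(t))\ge r$ for all $t\ge0$.*

*(b) Suppose that $\kappa T\le1/(5n^2)$ and $\epsilon:=13n^2\Gamma a/b^2\le1/8$. Then every solution satisfies*

$$\operatorname{diam}(\gamma(t))\le C_0e^{-\lambda t}+\frac{1+\epsilon}{1-\epsilon}\,\bar G\Big(h+\frac{6\rho}{a\mu}\Big),\tag{17}$$

*where $C_0=6\operatorname{diam}(\gamma(0))+\kappa^{-1}\max_i|\dot\gamma_i(0)-\dot\gamma_d(0)|$.*

*Proof.* (a) Choose $0<h'<h$ with $Gh'>r$. Start (2) from

$$x_k(0)=h'u_k,\qquad \hat x_k(0)=h'(u_k+1),\qquad \dot x(0)=\dot{\hat x}(0)=0.$$

Until the first event, the estimates are constant and $x_n=0$. By (4), the point (15) is $x_k^*=h'u_k$. Lemma 4 with $\bar\zeta=0$ gives $x_k=h'u_k+O(1/N)$ and $e_k=h'+O(1/N)$, uniformly in time. For large $N$, therefore, no first event occurs, and $x_1-x_n\ge r$ for all time.

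(b) Put $y=x+\dot x/b$, a version of the change of variables in [1], [2]. Then

$$\dot y=-\kappa Ly+\kappa\mathcal Ae+\frac\kappa bL\dot x+\frac\alpha b.$$

Let $D(t)=\operatorname{diam}(x(t))$ and $W(t)=\|\dot x(t)\|_\infty/b$. By superposition and Lemma 3,

$$D(t)\le\bar Gh+3\big(D(0)+2W(0)\big)e^{-2\lambda t}+2W(t)+\int_0^te^{-2\lambda(t-s)}\Big(12n\kappa W(s)+\frac{6\rho}b\Big)ds.\tag{18}$$

Directly from (2),

$$W(t)\le W(0)e^{-bt}+\int_0^te^{-b(t-s)}\Big(n\kappa\big(D(s)+h\big)+\frac\rho b\Big)ds.\tag{19}$$

Put $B=\bar Gh+6\Gamma\rho/a$. We compare $D$ and $W$ with $\tilde D=D_\infty+D_1e^{-\lambda t}$ and $\tilde W=W_\infty+W_1e^{-\lambda t}$, where

$$D_\infty=\frac{1+\epsilon}{1-\epsilon}B,\qquad D_1=6D(0)+56n\Gamma W(0),$$

$$W_\infty=\frac{n\kappa}b(D_\infty+h)+\frac\rho{b^2},\qquad W_1=W(0)+\frac{2n\kappa}bD_1.$$

Substitute $\tilde D$ and $\tilde W$ for the unknown functions on the right of (18) and (19), keeping the initial data. Since $\lambda\le b/2$, the right side of (19) is at most $\tilde W$. Since $n\Gamma\ge2$, the right side of (18) is at most

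$$\big(B+13n\Gamma W_\infty\big)+\big(3D(0)+6W(0)+25n\Gamma W_1\big)e^{-\lambda t}.$$

The first bracket is at most $B+\epsilon(D_\infty+B)=D_\infty$. The second is at most $3D(0)+28n\Gamma W(0)+4\epsilon D_1\le D_1$. Hence $(\tilde D,\tilde W)$ is a supersolution.

Subtracting, the positive parts $D_+=(D-\tilde D)_+$ and $W_+=(W-\tilde W)_+$ satisfy

$$W_+(t)\le n\kappa\int_0^tD_+,\qquad D_+(t)\le2W_+(t)+12n\kappa\int_0^tW_+.$$

They vanish by Gronwall's inequality. Finally, $56n\Gamma/b\le1/\kappa$ gives $D_1\le C_0$, which proves (17).

Part (a) gives $R(a,b)\ge Gh$ for all gains. In (b), let $b\to\infty$ with $\kappa$ fixed. Then $\epsilon\to0$ and $a\to\infty$, so $\inf R\le\bar Gh$. Letting $\kappa\to0$ proves (16). ∎

*Remark 2.* The error norm used in [1] is at least $\operatorname{diam}(\gamma)/\sqrt2$ by [1, Lemma 2]. For the initial states allowed here, no change of gains or of proof can therefore reduce the coefficient of the threshold in [1, Theorem 1] below $G/\sqrt2$.

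*Remark 3.* For $\delta=T$, the network $\mathcal C_N$ is a fixed digraph, and this digraph is admissible for every $\delta$. So the lower bound $G_n(1)h\sim(e-1)(n-1)!\,h$ needs no switching.

*Remark 4.* Formula (16) also holds for a threshold that decreases to a limit $h>0$, as allowed in [1]. The solutions in (a) remain free of events. Part (b) uses only the bound on $e$, so it can be applied from an arbitrarily late time.

The solutions in Theorem 1(a) start with a large spread and nonzero estimation errors. The next theorem shows that the factorial growth depends on neither feature when the gains are overdamped.

**Theorem 2.** *Let $n\ge3$, and let the initial estimates be exact: $\hat\gamma(0)=\gamma(0)$ and $\dot{\hat\gamma}(0)=\dot\gamma(0)$.*

*(a) For all $a,b>0$ and every $r<(G-1)h/2$, some network $\mathcal C_N$ has a solution with $\alpha=0$, no events, and $\liminf_{t\to\infty}\operatorname{diam}(\gamma(t))\ge r$. If $b^2\ge4a(n-1)$, this holds for every $r<(G-1)h$.*

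*(b) Let $b^2\ge4a(n-1)$ and $\rho>0$. Let the fleet start with $\gamma_i(0)=0$ and $\dot\gamma_i(0)=\dot\gamma_d(0)$ for all $i$. There are a network $\mathcal C_N$ and an input of magnitude at most $\rho$, acting only on UAV $n$ and only for a finite time, such that UAV 1 never has an event and*

$$\liminf_{t\to\infty}\big(\gamma_n(t)-\gamma_1(t)\big)\ge\tfrac27(G-1)h.$$

*This remains true if UAVs $2,\dots,n$ sample at arbitrary times with no finite accumulation point.*

*Proof.* (a) Start (2) at rest from $x_k(0)=\hat x_k(0)=h'(u_k+1)$, with $h'>0$. Until the first event, $x_n=h'$. For $k<n$, Lemma 4 applies with $x_k^*=h'u_k$, $\bar\zeta(0)=h'$ and $\dot{\bar\zeta}(0)=0$.

The damped oscillator $\bar\zeta$ tends to zero, and $|\bar\zeta|\le h'$ because its energy does not increase. If $b^2\ge4a(n-1)$, it is at least critically damped, so also $\bar\zeta\ge0$. Thus $e_k=h'-\zeta$ stays within $O(1/N)$ of $[0,2h']$ in general, and within $O(1/N)$ of $[0,h']$ in the overdamped case.

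For large $N$, no event occurs if $h'<h/2$ or $h'<h$, respectively. Since $\liminf(x_1-x_n)\ge(G-1)h'-O(1/N)$, the claim follows.

(b) For a parameter $\nu>0$, define

$$\beta_1=1,\qquad \beta_2=1/\nu,\qquad \beta_{k+1}=(1+k/\nu)\beta_k\quad(k\ge2).$$

When $\nu=\mu$, we have $g_k+\frac12\le\frac72\beta_k$ for all $k\ge2$. Indeed, this holds at $k=2$ because $\mu\le1$, and $g_{k+1}+\frac12\le(1+k/\mu)(g_k+\frac12)$ for $k\ge2$. By continuity, we can fix $\nu>\mu$ and $0<h'<h$ such that

$$h'\sum_{k=2}^{n-1}\beta_k\ge\tfrac27(G-1)h.\tag{20}$$

Put $m_1=0$ and $m_{k+1}=m_k+h'\beta_k$. Induction gives

$$\nu(m_{k+1}-m_k)=\sum_{j<k}(m_k-m_j),\qquad2\le k<n.$$

Since $\mu<\nu$, the points (15) satisfy $0\le x_k^*<m_k$ for $2\le k<n$. Also $x_1^*=h'$.

Let $X_k$ be the solution in Lemma 4 that starts at rest from $x_k^*$. Then $X_1\equiv h'$. Choose $N$ so large that $X_k$ and $X_k+2\dot X_k/b$ never exceed $m_k$ for $2\le k<n$.

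Apply $\alpha_n=\rho$ on $[0,bm_n/\rho]$, and no other input. Then $y_n=x_n+\dot x_n/b$ rises linearly from $0$ to $m_n$ and stays there. Since $\dot x_n=b(y_n-x_n)$, we have $0\le x_n\le y_n\le m_n$ and $x_n\to m_n$.

We show by induction over the event times that

$$0\le\hat x_j\le m_j\quad\text{for all }j.\tag{21}$$

This holds before the first event, when all estimates are zero. For $k<n$, use the standard overdamped coordinate $z_k=x_k+2\dot x_k/b$. It gives

$$\dot x_k=\frac b2(z_k-x_k),\qquad \dot z_k=\Big(\frac b2-2\kappa d_k\Big)x_k-\frac b2z_k+2\kappa\sum_j\mathcal A_{kj}\hat x_j.$$

The off-diagonal coefficients are nonnegative because $b^2\ge4a(n-1)$. As long as (21) holds, (F1) yields

$$0\le x_k\le X_k,\qquad 0\le z_k\le X_k+2\dot X_k/b.$$

In particular, $|e_1|=x_1\le h'<h$, so the next event does not belong to UAV 1.

If UAV $k\ge2$ samples at time $t_e$, its new estimate is

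$$\hat x_k(t)=x_k(t_e)+\big(1-e^{-b(t-t_e)}\big)\dot x_k(t_e)/b.$$

This stays between $x_k(t_e)$ and $y_k(t_e)$. Both values lie in $[0,m_k]$: this was shown above for $k=n$, and for $k<n$ it follows from $y_k=(x_k+z_k)/2$. So (21) persists.

Consequently $x_1\le h'$ for all time while $x_n\to m_n$, and (20) gives the claim. The argument placed no condition on when UAVs $2,\dots,n$ sample, other than the absence of accumulation. ∎

*Remark 5.* The condition $b^2\ge4a(n-1)$ holds once $b$ is large with $a/b$ fixed, which is how the gains are chosen in [1]. In this regime, Theorem 2(b) also rules out unequal thresholds as a remedy, since the UAV with the largest threshold can be placed at node 1.

## V. NUMERICAL RESULTS

The values below are computed from (3), without simulation.

**Table I.** The constant $G_n(\mu)$.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $\mu=1$ | 4 | 14 | 55 | 261 | 1,498 | 10,158 |
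| $\mu=1/2$ | 6 | 33 | 224 | 1,945 | 20,878 | 267,009 |
| $\mu=1/3$ | 8 | 60 | 583 | 7,385 | 116,220 | 2,184,088 |

The mechanism can be checked by hand for $n=4$ and $\mu=1$. In units of $h'<h$, take $x=(14,13,10,0)$ and $\hat x=(15,14,11,1)$. UAV 1 hears $14$, UAV 2 hears $15$ and $11$, and UAV 3 hears $15$, $14$ and $1$. Each sits at the mean of what it hears, so none adjusts its pace. Every estimate is wrong by only one unit, so no event occurs. The spread remains fourteen units forever.

The simulation in [1] uses $n=5$, $T=0.09$ s, $\delta=0.03$ s and $h=0.03$ s, for a mission lasting $21.10$ s. Here $g=(1,7,52,523)$ and $G=583$. The particular network in that simulation behaves well. However, no gains can guarantee a residual error below $17.49$ s on all networks with the same $T$ and $\delta$. A worst-case guarantee of $0.1$ s would require $h<0.18$ ms.

## VI. CONCLUSION

This paper determined the best worst-case residual error of the event-triggered law of [1] over digraphs connected in an integral sense. Its infimum over the gains is $G_n(\delta/T)h$, so the trigger threshold is amplified factorially in the fleet size. Large gains suppress the effect of path-following errors but cannot reduce this amplification. A substantially smaller guarantee at the same threshold requires either a narrower class of networks or a different coordination law.

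## REFERENCES

[1] H. Kang, I. Kaminer, V. Cichella, and N. Hovakimyan, "Coordinated path following of UAVs using event-triggered communication over time-varying networks with digraph topologies," arXiv:2307.06961, 2023.

[2] V. Cichella, I. Kaminer, V. Dobrokhodov, E. Xargay, R. Choe, N. Hovakimyan, A. P. Aguiar, and A. M. Pascoal, "Cooperative path following of multiple multirotors over time-varying networks," *IEEE Transactions on Automation Science and Engineering*, vol. 12, no. 3, pp. 945–957, 2015.

[3] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Transactions on Automatic Control*, vol. 57, no. 5, pp. 1291–1297, 2012.

[4] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, pp. 245–252, 2013.

[5] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

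[6] G. Shi and K. H. Johansson, "Multi-agent robust consensus: Convergence analysis and application," arXiv:1108.3226, 2011.

[7] Y. Han, W. Lu, and T. Chen, "Consensus analysis of networks with time-varying topology and event-triggered diffusions," *Neural Networks*, vol. 71, pp. 196–203, 2015.

[8] D. Angeli and P.-A. Bliman, "Tight estimates for convergence of some non-stationary consensus algorithms," arXiv:0706.0630, 2007.

[9] S. Aksoy, F. Chung, and X. Peng, "Extreme values of the stationary distribution of random walks on directed graphs," arXiv:1602.01162, 2016.

[10] P. Frasca, "Continuous-time quantized consensus: Convergence of Krasovskii solutions," arXiv:1107.3979, 2011.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, no. 1, pp. 214–218, 2013.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
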